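\RequirePackage{amssymb}
\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\keep}{\mathrm{keep}}

\begin{document}
\title{Non-Termination Can Force Causal Effects in Probabilistic Simulation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-Termination Can Force Causal Effects}
\institute{}
\maketitle

\begin{abstract}
A probabilistic simulation model answers counterfactual questions by running one
program on the same random bits under different interventions. We ask whether the
program can be rewritten, keeping its interventional distributions, so that
interventions with the same outcome distribution yield the same outcome. Our
machines have a private work tape, and the interventions compared leave the
outcome variables free. The answer is yes if the program halts almost surely under
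every intervention or has at most two halting outcomes, but no in general. Among
$m$ interventions with a common outcome distribution, the best probability of
agreement that can be guaranteed for all models is asymptotic to $(\ln m)/(2m)$.
For two it lies between $1/4$ and $(\ln 2)/2$. We also obtain sharp asymptotics for
distant distributions and for rare outcomes, and determine which oracles remove
the obstruction for a universal interpreter.
\end{abstract}

\section{Introduction}
A causal model may be given as a program, on which one intervenes by holding
variables fixed \cite{II18}. Ibeling \cite{I18} axiomatized the probabilistic
version of this semantics, in which all counterfactual runs share one tape of
random bits. In keeping with \cite{Icard17}, the programs may fail to halt with
positive probability. Later work has matched restricted classes of programs with
computable structural models \cite{II19,II20}.

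Suppose that two interventions give an outcome the same distribution. May we
assume that the choice between them almost never changes the outcome of an
individual run, as in Fisher's sharp null hypothesis? With a structural equation
\cite{Pearl} we may: apply the quantile function of the outcome to a single uniform
exogenous variable. \emph{Correlated sampling} \cite{Broder,KT,Holenstein} does more.
It makes any two distributions at total variation distance $d$ agree with
probability at least $(1-d)/(1+d)$. This bound is optimal \cite{Bavarian} and extends
to several distributions at once \cite{AS}, and such couplings have been proposed
as counterfactual models \cite{OS}. These constructions, however, take the whole
distribution as given. A program that may not halt reveals its distribution a
piece at a time, with no signal that the last piece has come.

We show that this changes the answer, and we measure by how much. Throughout,
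machines have a private work tape, and we compare interventions that do not fix the
outcome variables. There is a model with three halting outcomes whose
interventional distributions alone force individual effects between interventions
with identical outcome distributions. With arbitrarily many outcomes, we determine
asymptotically what rewriting can guarantee in the worst case:
\begin{enumerate}
\item $m$ interventions with the same distribution all agree with probability
$(\ln m)/(2m)$ as $m\to\infty$, in place of $1$;
\item two interventions at distance $d$ agree with probability $(1-d)^2/4$ as
$d\to1$, in place of $(1-d)/(1+d)$;
\item an outcome of probability $p=1/N$ survives a change to an intervention with
the same distribution with probability $p\ln(1/p)$ as $N\to\infty$, in place of $1$.
\end{enumerate}
The last is only a logarithmic factor better than an independent rerun. The same
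limits apply to a universal interpreter that is told which program to run, and for
it we identify exactly the oracles that lift them.

The nearest negative results we know of are qualitative. Fill and Machida \cite{FM}
show that a stochastically monotone family of distributions need not have a
monotone coupling, and the pigeonhole argument behind our three-outcome example is
of their kind. Bienvenu et al.\ \cite{BHPS} show that two Turing functionals inducing
the same semimeasure can have different sets of outputs on random inputs. Neither
work concerns the best agreement attainable by rewriting a program.

\section{Simulation Models and Counterfactual Agreement}
\subsection{Simulation Models}
A \emph{model} $\T$ is a deterministic Turing machine with a read-only tape
$\mathbf r\in\{0,1\}^\infty$ of fair bits, whose distribution is $\mu$, and a
read-write memory tape of binary variables $X_0,X_1,\dots$, initially $0$. An
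\emph{intervention} $\alpha$ sets finitely many memory squares and causes all later
writes to them to be ignored. The machine also has a work tape that interventions
do not touch.\footnote{A work tape is part of the definition in \cite{II19}. In
\cite{I18} scratch work is done on memory squares beyond those mentioned in a given
formula. We need a place for it that serves for all interventions at once.}
Two models are \emph{equivalent} if, under every intervention, they give each final
memory tape the same probability. In the language of \cite{I18}, they agree on every
term $\mathbb P(\langle\alpha\rangle\beta)$.

\begin{definition}
Fix a decidable set of \emph{outcome squares}. A \emph{treatment} is an intervention
that fixes none of them. The \emph{outcome} $Y_\alpha(\mathbf r)$ is the finite set of
outcome squares holding $1$ when the model halts under treatment $\alpha$ on tape
$\mathbf r$. It is $\uparrow$ if the model does not halt. The \emph{law} $P_\alpha$ is
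the distribution of $Y_\alpha$, including its mass at $\uparrow$.
\end{definition}
Equivalent models have the same laws, but may differ in the joint distribution of
the $Y_\alpha$. In our examples the outcome squares are the odd ones, and to
\emph{report} $z\ge1$ is to write $1$ on square $2z-1$ and halt. We then call the
outcome $z$. We write $[k]=\{1,\dots,k\}$.

\subsection{Measuring Agreement}
\begin{definition}
For a model $\T$, with infima over treatments (not necessarily distinct) and
outcomes $y$, and with $\inf\emptyset=1$, let
\begin{align*}
\all_m(\T)&=\inf\{\mu(Y_{\alpha_1}=\dots=Y_{\alpha_m}) : P_{\alpha_1}=\dots=P_{\alpha_m}\},\\
\near_d(\T)&=\inf\{\mu(Y_\alpha=Y_\beta) : d_{\mathrm{TV}}(P_\alpha,P_\beta)\le d\},\\
\keep_p(\T)&=\inf\{\mu(Y_\beta=y\mid Y_\alpha=y) : P_\alpha=P_\beta,\ P_\alpha(y)=p\}.
\end{align*}
The model is \emph{null-preserving} if $\all_2(\T)=1$.
\end{definition}
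Thus $\near_0=\all_2$, and a null-preserving model has $\all_m=\keep_p=1$ for all
$m$ and $p$. Our question is whether every model has a null-preserving equivalent.

\subsection{The Almost-Surely Halting and Two-Outcome Cases}\label{sec:replay}
We will rewrite models by the following device. The \emph{halting string} of a halting
run is the prefix of $\mathbf r$ up to the last square read. Under a given
intervention these strings form a prefix-free set. Another model, running under the
same intervention, can enumerate them without repetition as
$\sigma_1,\sigma_2,\dots$. It runs $\T$ on each finite string for each number of steps,
using the real memory tape, and after each trial writes $0$ to every square visited.
This restores the tape whatever the intervention is.

The \emph{label} of $\sigma_i$ is the set of outcome squares that its run visits and
leaves at $1$. Under a treatment this is the outcome. To \emph{replay} $\sigma_i$ is to
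run $\T$ on it once more and halt. A model that replays each $\sigma_i$ with
probability $2^{-|\sigma_i|}$, and otherwise runs forever, is equivalent to $\T$.

\begin{proposition}\label{easy}
If $\T$ halts almost surely under every intervention, or if at most two outcomes
other than $\uparrow$ occur across all treatments, then $\T$ has a null-preserving
equivalent.
\end{proposition}
\begin{proof}
Read the random tape as a uniform $U\in[0,1]$. We assign the $\sigma_i$ disjoint open
intervals of lengths $2^{-|\sigma_i|}$, and replay $\sigma_i$ on seeing that $U$ is in its
interval.

In the first case the lengths sum to $1$, so the total length belonging to each
label can be computed to any precision. Cut $[0,1]$ into blocks of these total
lengths, taking the labels in a fixed order, and fill each block with the intervals
having its label. In the second case, lay the intervals having one chosen label
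rightwards from $0$, and all others leftwards from $1$. Either way, $Y_\alpha$ is almost
surely a fixed function of $P_\alpha$ and $U$.
\qed
\end{proof}

\section{Forced Effects}
We now give a model for which no such rewriting is possible. Assign a positive
integer \emph{code} to each even square, computably and using every code infinitely
often. The even squares holding $1$, read from left to right, then spell a list
$N,z_1,z_2,\dots$. The \emph{scanner} $\mathsf S$ reads $N$, draws $l\in[N]$ uniformly,
moves right until it finds $z_l$, and reports it. If the list is too short, it runs
forever. The variant $\mathsf S_3$ also runs forever if $z_l>3$.

\begin{theorem}\label{upper}
Every model $\T$ equivalent to $\mathsf S$ satisfies
\begin{align}
\all_m(\T)&\le\frac{\ln(m-1)+3/2}{2(m-1)} &&\text{for } m\ge2,\label{bm}\\
\keep_p(\T)&\le p\ln(e/p) &&\text{for } p=1/N,\ N=2,3,\dots,\label{bp}\\
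\near_d(\T)&\le\frac{(1-d)^2}{4d} &&\text{for } 0<d<1,\label{bd}\\
\all_2(\T)&\le\frac{\ln2}{2}.\label{b2}
\end{align}
Every model $\T$ equivalent to $\mathsf S_3$ has $\all_2(\T)\le2/3$. These bounds hold
even if the infima are restricted to treatments that halt almost surely.
\end{theorem}
\begin{proof}
We first show that $\T$ must commit random tapes to the early entries of a list
before it knows the later ones. Call a word \emph{simple} if its letters are distinct,
and write $w|l$ for the prefix of $w$ of length $l$.

\begin{definition}\label{online}
A model is \emph{$k$-online} if for all $N\le k$ and $\varepsilon>0$ there are
\begin{enumerate}
\item for each simple $w\in[k]^N$, a nonempty finite set $G_w$ of treatments whose
laws are uniform on the letters of $w$, and
\item for each nonempty prefix $v$ of such a word, a measurable
$f_v:\{0,1\}^\infty\to[0,1]$,
\end{enumerate}
such that $\|g_{w,l}-f_{w|l}\|_1\le\varepsilon$ for all $w$ and $l\le N$. Here
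$g_{w,l}(\mathbf r)$ is the fraction of $\alpha\in G_w$ with $Y_\alpha(\mathbf r)=w_l$.
\end{definition}

\begin{lemma}\label{scan}
A model equivalent to $\mathsf S$ is $k$-online for every $k$. A model equivalent to
$\mathsf S_3$ is $3$-online.
\end{lemma}
\begin{proof}
By induction on simple words $v$ of length at most $N$, we choose a treatment
$\alpha_v$ spelling the list $N,v$, and a square $n_v$ beyond those it fixes. For the
empty word, set one square with code $N$. Obtain $\alpha_{vz}$ from $\alpha_v$ by also
setting a square with code $z$ beyond $n_v$. By equivalence,
$\mu(Y_{\alpha_{vz}}=z)=1/N$. Let $C_{vz}$ be the part of this event on which no square
beyond $n_{vz}$ is visited. A halting run visits finitely many squares, so we can
choose $n_{vz}$ large enough that $\mu(C_{vz})>1/N-\varepsilon$.

If $v=w|l$, then $\alpha_w$ and $\alpha_v$ coincide up to square $n_v$, and so
$Y_{\alpha_w}=w_l$ on $C_v$. Take $G_w=\{\alpha_w\}$ and let $f_v$ be the indicator of $C_v$.
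\qed
\end{proof}

Next we remove the error. A \emph{rule} is a random array of numbers $f_v\ge0$, indexed
by all words over $[k]$ of lengths $1,\dots,N$, such that
\begin{equation}\label{rule}
\sum_{l=1}^N f_{w|l}=1\quad\text{for all } w\in[k]^N,
\qquad \E f_v=\frac1N\quad\text{for all } v.
\end{equation}
A \emph{run} of the rule on $w$ stops at position $l$ with probability $f_{w|l}$. Different
runs share $f$ and are otherwise independent.

\begin{lemma}\label{transfer}
If a model is $k$-online and $N\le k$, there is a rule with the following property.
Let $w^1,\dots,w^m\in[k]^N$ be simple, let $W_j$ be the letter at which a run on $w^j$
stops, and let $F\subseteq[k]^m$ and $\delta>0$. Then among the treatments supplied by
Definition \ref{online} there are $\alpha_1,\dots,\alpha_m$, with $P_{\alpha_j}$ uniform on the
letters of $w^j$, such that
\[\mu\big((Y_{\alpha_1},\dots,Y_{\alpha_m})\in F\big)\le\Pr\big((W_1,\dots,W_m)\in F\big)+\delta.\]
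\end{lemma}
\begin{proof}
The arrays $(f_v)$ of Definition \ref{online} are random points of a fixed
finite-dimensional cube, so they converge in distribution along some sequence
$\varepsilon\to0$. Since $\sum_l g_{w,l}=1$ almost surely and $\int g_{w,l}\,d\mu=1/N$, the
limit satisfies (\ref{rule}) for simple words. If the longest simple prefix of $v$ has
length $j<|v|$, put $f_v=(1-\sum_{l\le j}f_{v|l})/(N-j)$. This gives a rule.

Choose the $\alpha_j\in G_{w^j}$ uniformly and independently. The average of
$\mu(Y_{\alpha_j}=w^j_{l_j}\text{ for all }j)$ is $\int\prod_j g_{w^j,l_j}\,d\mu$. This is within
$m\varepsilon$ of $\int\prod_j f_{w^j|l_j}\,d\mu$, which tends to
$\Pr(W_j=w^j_{l_j}\text{ for all }j)$. Sum over $F$, take $\varepsilon$ small, and fix a choice
of treatments whose value is at most the average.
\qed
\end{proof}

This settles $\mathsf S_3$. With $k=3$ and $N=2$, runs on $yz$ and $zy$ agree with
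probability $\E[f_y(1-f_z)+f_z(1-f_y)]$. Given $f$, the sum over the three pairs $\{y,z\}$
is the expected number of unequal pairs among three independent bits, which is at
most $2$. Some pair therefore agrees with probability at most $2/3$.

For the other bounds we choose the letters at random. Take $n$ \emph{items} and give them
independent uniform letters $Z_1,\dots,Z_n\in[k]$, independent of $f$. A \emph{list} is now a
sequence of $N$ distinct items, and a run on its word selects an item. Lists may be
chosen at random, independently of $f$ and the letters. The letters are distinct
except with probability at most $n^2/k$, and $k$ is arbitrary. So by Lemma
\ref{transfer} it suffices to bound, uniformly in $k$ and in the rule, the probability
that runs select the same item. Let
\[q_i=\E[f_{Z_1\dots Z_i}\mid f],\qquad s_i=q_i+\dots+q_N\]
be the probabilities, given $f$, of stopping at and of reaching position $i$. Then
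$\sum_i q_i=1$ and $\E s_i=(N-i+1)/N$.

\begin{lemma}\label{two}
Consider runs on two lists, with item $x$ at position $j$ of the second.
\begin{enumerate}
\item If $x$ is at position $i$ of the first and no item precedes $x$ in both, then
given $f$, both runs select $x$ with probability at most $\min(q_is_j,q_js_i)$.
\item If the first list is a uniformly random ordering of the second, both runs select
$x$ with probability at most $r\ln(e/r)/N$, where $r=(N-j+1)/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R\in[0,1]$ be the probability, given $f$ and the letters, that the second run reaches
$x$. It depends only on $f$ and the letters before $x$ in that list, and $\E[R\mid f]=s_j$.
In part 1, given $f$, it is independent of the first $i$ letters of the first list. This
gives the bound $q_is_j$, and the other is symmetric.

For part 2, condition on the relative order of the other items in the first list.
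Number them $1,\dots,N-1$ in that order and let $x=N$. The position of $x$ remains uniform.
Put $M_i=\E[R\mid f,Z_1,\dots,Z_i]$, a martingale in $[0,1]$ with mean $r$. Since $R$ does not
involve $Z_N$, the probability in question is at most
\begin{align*}
\frac1N\sum_{i=1}^N\E[f_{Z_1\dots Z_{i-1}Z_N}R]
&=\frac1N\sum_{i=1}^N\E[f_{Z_1\dots Z_{i-1}Z_N}M_{i-1}]\\
&=\frac1N\sum_{i=1}^N\E[f_{Z_1\dots Z_i}M_{i-1}]
\le\frac1N\,\E\max_{0\le i<N}M_i.
\end{align*}
The second equality exchanges $Z_N$ and $Z_i$, and the inequality uses (\ref{rule}). By the
maximal inequality, $\E\max_i M_i\le\int_0^1\min(1,r/t)\,dt=r\ln(e/r)$, an estimate familiar
from prophet inequalities \cite{HK}.
\qed
\end{proof}

\emph{Bounds (\ref{bm}) and (\ref{bp}).} Part 2 with $j=N$ bounds the joint probability of one
outcome by $p^2\ln(e/p)$, which gives (\ref{bp}). For (\ref{bm}), let $N=(m-1)b$. Take the $m-1$
cyclic shifts of $1,\dots,N$ by multiples of $b$, together with one uniformly random
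ordering. Each item lies in the last $b$ positions of exactly one shift. Applying part 2
to that shift, all $m$ runs agree with probability at most
\[\frac{m-1}{N}\sum_{l=1}^b\frac lN\ln\frac{eN}{l}.\]
As $b\to\infty$ this tends to $(m-1)\int_0^{1/(m-1)}r\ln(e/r)\,dr$, the right side of (\ref{bm}).

\emph{Bound (\ref{bd}).} Let $N$ be large and $b=\lceil(1-d)N/2\rceil$. Draw $a$ uniformly from
$\{0,\dots,N-2b\}$ and take the lists
\[*^{a},\ 1,\dots,b,\ *^{N-2b-a},\ b+1,\dots,2b
\qquad\text{and}\qquad
*^{a},\ 2b,\dots,b+1,\ *^{N-2b-a},\ b,\dots,1,\]
where each $*$ is a new item. The corresponding laws are at distance $1-2b/N\le d$. The common
items come in opposite orders, so part 1 applies. For $l\le b$, each of the items $l$ and
$2b+1-l$ is at position $a+l$ in one list and $N-l+1$ in the other. Agreement thus has
probability at most
\[\frac{2}{N-2b+1}\sum_{l=1}^b\E\Big[s_{N-l+1}\sum_a q_{a+l}\Big]\le\frac{b(b+1)}{N(N-2b+1)},\]
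which tends to $(1-d)^2/(4d)$.

\emph{Bound (\ref{b2}).} Let $N=2K^2$ and draw $h$ uniformly from $\{K^2-K+1,\dots,K^2\}$. The first
list is $1,\dots,N$, and the second reverses its first $2h$ items. The unreversed items
contribute at most $(N-2h)/N\le1/K$ to the probability of agreement.

Fix $f$ and $h$. Put $\eta_i=q_i/s_i$, or $0$ if $s_i=0$, so that $s_i=\prod_{l<i}(1-\eta_l)$. For
$i\le2h$ put $i'=2h+1-i$ and $c_i=\min(\eta_i,\eta_{i'})$. By part 1, item $i$ contributes at most
\begin{equation}\label{split}
s_is_{i'}c_i\le s_is_{i'}c_i(1-c_i)+q_iq_{i'}.
\end{equation}
Summed over $i$ and over all $K$ values of $h$, the last terms total at most $(\sum_i q_i)^2=1$.
Their average contribution is therefore at most $1/K$.

Let $a=s_{h+1}$ and $b=\prod_{l\le h}(1-c_l)\ge a$. For $i\le h$,
\[s_i\le\prod_{l<i}(1-c_l),\qquad s_{i'}\le a\prod_{i<l\le h}(1-c_l),\]
so $s_is_{i'}(1-c_i)\le ab$. By the symmetry between $i$ and $i'$, the first terms on the right of
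(\ref{split}) total at most $2ab\sum_{i\le h}c_i\le2ab\ln(1/b)$, read as $0$ if $b=0$. Maximizing
over $b\in[a,1]$ gives
\[\psi(a)=\begin{cases}2a/e&\text{if } a\le1/e,\\ 2a^2\ln(1/a)&\text{if } a\ge1/e.\end{cases}\]
Both pieces are concave, and their values and slopes match at $1/e$, so $\psi$ is concave.
By Jensen's inequality, agreement has probability at most $\psi(\E a)+2/K$. As $K\to\infty$ we
have $\E a=1-\E h/N\to1/2$, and $\psi(1/2)=(\ln2)/2$.
\qed
\end{proof}

The witnessing treatments depend on $\T$. The theorem thus constrains infinitely many
interventions jointly, and does not conflict with the completeness theorem of \cite{I18},
which concerns single formulas.

\section{Optimal Simulations}
We now show that, asymptotically, no model is worse than the scanner. The first three
bounds of Theorem \ref{upper} are attained, with their leading constants, as $m\to\infty$,
$p\to0$ and $d\to1$ respectively.

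\begin{theorem}\label{lower}
Every model $\T$ has equivalent models $\T_1$ and $\T_2$ such that
\[\near_d(\T_1)\ge\frac{(1-d)^2}{4}\quad\text{for all } d\in[0,1],\]
so that $\all_2(\T_1)\ge1/4$, and
\[\all_m(\T_2)\ge(1-o(1))\frac{\ln m}{2m},\qquad \keep_p(\T_2)\ge(1-o(1))\,p\ln\frac1p\]
as $m\to\infty$ and $p\to0$. The $o(1)$ terms do not depend on $\T$.
\end{theorem}
\begin{proof}
Under an intervention $\alpha$, enumerate the halting strings as in Section \ref{sec:replay}.
Lay half-open intervals $J_1,J_2,\dots$ of lengths $2^{-|\sigma_i|}$ end to end from $0$. Call the
points of $[0,1)$ \emph{times}. Give the times in $J_i$ the label of $\sigma_i$, and all remaining
times the label $\uparrow$. Let $u_\alpha(t)=(y,\xi)$, where $y$ is the label of $t$ and $\xi$ is the
measure of the earlier times with that label. This map is injective and is a translation
on each interval. For a treatment it is a measure-preserving bijection onto
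\[H_\alpha=\{(y,\xi):0\le\xi<P_\alpha(y)\}.\]
Write $t_\alpha$ for its inverse. Treatments with the same law thus traverse the same set,
possibly in different orders.

As in the coupling of \cite{AS}, we use a shared Poisson process, but we must consult it
during the traversal. From the random tape, in the same way under every intervention,
decode a unit-rate Poisson process $\Pi$ of points $((y,\xi),v)$, with $y$ a label,
$\xi\in[0,1)$ and $v\ge0$. Independently decode a \emph{deadline} $D\in[0,1]$ and a \emph{rate}
$\rho:[0,1)\to[0,\infty)$, both specified below. Let $\tau$ be the first time $t<D$ at which $\Pi$
has a point $(u_\alpha(t),v)$ with $v<\rho(t)$, or $D$ if there is none. Then
\begin{equation}\label{survive}
\Pr(\tau>t)=\E\Big[\mathbf 1_{D>t}\exp\Big(-\int_0^t\rho\Big)\Big].
\end{equation}
The new model goes through the $J_i$ in order and replays $\sigma_i$ if $\tau\in J_i$. If $\tau$ is
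uniform, this model is equivalent to $\T$, and under a treatment its outcome is almost
surely the label of $\tau$.

The test is effective. An interval ending at $1$ is accepted if it is reached. On any other
$J_i$ our rates are bounded, so only $D$ and finitely many points of $\Pi$ need be examined.
All these reals can be generated to any precision, and ties have probability $0$. The
points labeled $\uparrow$ are never examined and serve only in the analysis.

\emph{The model $\T_1$.} Take $D=1$ and $\rho(t)=1/(1-t)$. By (\ref{survive}), $\tau$ is uniform. If
$d_{\mathrm{TV}}(P_\alpha,P_\beta)\le d$, then $H=H_\alpha\cap H_\beta$ has measure at least $1-d$. For
$b\in H$ write $s=t_\alpha(b)$ and $t=t_\beta(b)$. A point $(b,v)$ with $v<\min(\rho(s),\rho(t))$ stops
both runs unless one has stopped earlier. The regions that would stop them earlier have
measures $-\ln(1-s)$ and $-\ln(1-t)$, so their union is empty of points with probability at
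least $(1-s)(1-t)$. Almost surely at most one point stops both runs. Computing the expected
number of such points by the Mecke formula \cite[Theorem 4.1]{LP},\footnote{For a unit-rate
process and measurable $F\ge0$,
$\E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\E F(x,\Pi)\,dx$.}
\[\mu(Y_\alpha=Y_\beta)\ge\int_H\min(\rho(s),\rho(t))(1-s)(1-t)\,db=\int_H\min(1-s,1-t)\,db.\]
The last integrand is at most $z$ on a set of measure at most $2z$. The integral is therefore
at least $\int_0^{(1-d)/2}(1-d-2z)\,dz=(1-d)^2/4$.

\emph{The model $\T_2$.} Here we use a constant rate, which is large when the deadline is late.
For $x\in[1-e^{-5},1)$ put
\[\ell(x)=\ln\frac1{1-x},\qquad \lambda(x)=\ell(x)-3\ln\ell(x),\qquad
\pi(x)=\Big(1-\frac1{\ell(x)}\Big)e^{x\lambda(x)}.\]
On this range $\lambda$ is positive and increasing. For smaller $x$ put $\pi(x)=\lambda(x)=0$. For
$t\ge1-e^{-5}$, the inequality $\pi\lambda\le e^{\lambda}\ell$ gives
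\begin{equation}\label{tail}
\int_t^1\pi(x)\lambda(x)\,dx\le\int_t^1\frac{dx}{(1-x)\ell(x)^2}=\frac1{\ell(t)}.
\end{equation}
The model has two modes. In the \emph{active} mode, $D$ has sub-probability density $\pi$ and
$\rho\equiv\lambda(D)$. This mode contributes
\[\theta(t)=\pi(t)e^{-t\lambda(t)}+\int_t^1\pi(x)\lambda(x)e^{-t\lambda(x)}\,dx\]
to the density of $\tau$. By (\ref{tail}), $\theta(t)\le1$ for $t\ge1-e^{-5}$, and $\theta(t)\le1/5$ for
smaller $t$. By Fubini's theorem $\int\pi=\int\theta\le1$. In the \emph{idle} mode, $D$ has
sub-probability density $1-\theta$ and $\rho\equiv0$. The two modes have total probability $1$, and
$\tau$ is uniform. Their distribution functions are computable, with the tails controlled by
(\ref{tail}), so the mode and $D$ can be sampled by inversion.

Put $g=\pi e^{-\lambda}$. As $x\to1$,
\begin{equation}\label{asym}
g(x)=\Big(1-\frac1{\ell(x)}\Big)e^{-(1-x)\lambda(x)}\to1,\qquad \lambda(x)\sim\ln\frac1{1-x}.
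\end{equation}
Consider treatments with a common law, and hence a common set $H$ of measure $1$. The event
that the mode is active, $D=x$, and $\Pi$ has no point in $H\times[0,\lambda(x))$ has density $g(x)$.
The same event with exactly one point has density $g(x)\lambda(x)$, and that point lies over a
uniform $b\in H$.

In the one-point case, $m$ runs agree if each reaches $b$ before time $x$. Each run excludes a
set of $b$ of measure $1-x$. By (\ref{asym}),
\[\all_m(\T_2)\ge\int_{1-1/m}^1g(x)\lambda(x)\big(1-m(1-x)\big)\,dx\ge(1-o(1))\frac{\ln m}{2m}.\]

Finally, take two such treatments $\alpha_1,\alpha_2$ and an outcome $y$ of probability $p<1/2$. Let
$\chi_j$ be the indicator of the times labeled $y$ under $\alpha_j$, and let $a_j(x)=\int_0^x\chi_j$.
With no point, both runs yield $y$ if $\chi_1(x)\chi_2(x)=1$. With one point, lying over
$(y,\xi)$, run $j$ yields $y$ if $\xi<a_j(x)$ or $\chi_j(x)=1$. Both therefore yield $y$ for a set of
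$\xi$ of measure at least
\[\gamma(x)=\min_{j=1,2}\max\big(a_j(x),\,p\chi_j(x)\big).\]
Let $W=[1-2p,1)$, $c_j=a_j(1-2p)$ and $\omega=\int_W\chi_1\chi_2$. Checking the four values of
$(\chi_1,\chi_2)$ shows that on $W$,
\[\gamma\ge(\chi_1a_2+\chi_2a_1)+(1-\chi_1-\chi_2)\min(c_1,c_2)-p\chi_1\chi_2.\]
The first summand is the derivative of $a_1a_2$, so its integral is $p^2-c_1c_2$. The second has
integral $(c_1+c_2)\min(c_1,c_2)\ge c_1c_2$. Hence $\int_W\gamma\ge p^2-p\omega$, and by (\ref{asym}),
\[\mu(Y_{\alpha_1}=Y_{\alpha_2}=y)\ge\int_Wg\cdot(\lambda\gamma+\chi_1\chi_2)
\ge(1-o(1))\Big((p^2-p\omega)\ln\frac1p+\omega\Big).\]
Since $p\ln(1/p)\le1$, this is at least $(1-o(1))p^2\ln(1/p)$. Divide by $p$.
\qed
\end{proof}

\section{Computability}
Lemma \ref{scan} used only the fact that a halting run sees a finite part of the tape, so
Theorem \ref{upper} holds even for models with an oracle. One might hope that the obstruction
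disappears when the model can tell exactly which treatment it is under. We show that it does
not, although oracles then make a difference.

Let $Q_0,Q_1,\dots$ be a standard enumeration of the probabilistic programs with no input and
with positive integer outputs. The \emph{interpreter} $\mathsf U$ finds the least $n$ with
$X_{2n}=1$, runs $Q_n$ on its work tape, and reports the output. We say that the single-variable
treatment $X_{2n}$ \emph{runs} $Q_n$. An \emph{$A$-model} is a model with oracle $A$.

An oracle has \emph{PA degree} if it computes a member of every nonempty $\Pi^0_1$ subset of
$\{0,1\}^\infty$. Write $\varphi_e$ for the $e$th partial computable function. We use the following
theorem of Jockusch \cite{Jockusch}: if $A$ does not have PA degree, then for every bounded total
$A$-computable $h$ there is an $e$ with $\varphi_e(e)=h(e)$. For computable $h$, any index of $h$ will do.

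\begin{theorem}\label{oracle}
Let $A$ be an oracle.
\begin{enumerate}
\item If $A$ does not have PA degree, in particular if it is computable, then every $A$-model
equivalent to $\mathsf U$ satisfies (\ref{bm})--(\ref{b2}). This holds even with the infima restricted
to almost-surely halting treatments of the form $X_{2n}$.
\item If $A$ has PA degree, then in some $A$-model equivalent to $\mathsf U$, any two almost-surely
halting treatments with the same law agree almost surely.
\item There is a null-preserving $A$-model equivalent to $\mathsf U$ if and only if $A$ computes the
halting problem.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1 it suffices to show that the model is $k$-online for every $k$, using treatments
$X_{2n}$. We can no longer extend one treatment in several ways. Instead we take many programs,
and repeatedly divide them into groups that have behaved alike on average.

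Fix $N\le k$ and a rational $\varepsilon>0$. Let $M\ge(kN/\varepsilon)^2$ be an integer, and let $I$ be a set
of size $Mk(k-1)\cdots(k-N+1)$. A \emph{move} is a map $I\to[k]$, coded by a number. Given
$\mathbf e=(e_1,\dots,e_N)$, let the treatment $\alpha_i$, for $i\in I$, run the following program. Draw
$l\in[N]$ uniformly; if $\varphi_{e_l}(e_l)$ converges to a move, output its value at $i$; otherwise run
forever. We use distinct program indices for distinct $i$.

We define moves $R_1(\mathbf e),\dots,R_N(\mathbf e)$, partial $A$-computable in $\mathbf e$. The first $l$ moves
will give each $i$ a simple word of length $l$, and $I_v$ denotes the set of $i$ with word $v$. The move
$R_1$ divides $I$ equally among the $k$ letters. After move $l$, do the following.
\begin{enumerate}
\item[(a)] For each $i$, search for a clopen set $C_{i,l}$ of measure greater than $1/N-\varepsilon$ on which
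the model halts under $\alpha_i$ with outcome $R_l(\mathbf e)(i)$. Write $\bar C_{v,j}$ for the average of the
indicators of the $C_{i,j}$ over $i\in I_v$.
\item[(b)] If $l<N$, divide each $I_v$ with $|v|=l$ into $k-l$ equal parts $I_{vz}$, one for each unused
letter $z$, so that $\|\bar C_{vz,j}-\bar C_{v,j}\|_1\le\varepsilon$ for all $z$ and all $j\le l$. This division is
the move $R_{l+1}(\mathbf e)$.
\end{enumerate}
Step (b) always succeeds. In a uniformly random equal division, each part is a sample without
replacement of size at least $M$. At each $\mathbf r$, then, $\bar C_{vz,j}$ has mean $\bar C_{v,j}$ and variance
at most $1/M$. The expected sum of the norms over $z$ and $j$ is at most $kN/\sqrt M\le\varepsilon$, so a
suitable division exists. The norms are computable rationals, so one can be found.

Step (a) succeeds whenever
\begin{equation}\label{fix}
\varphi_{e_l}(e_l)=R_l(\mathbf e),
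\end{equation}
because the outcome sought then has probability at least $1/N$. Hence $R_l(\mathbf e)$ is defined whenever
(\ref{fix}) holds at all earlier indices. The next lemma takes the place of the recursion theorem.

\begin{lemma}
Some $\mathbf e$ satisfies (\ref{fix}) for every $l\le N$.
\end{lemma}
\begin{proof}
We show by induction on $l$ that a total $A$-computable map completes any $(e_{l+1},\dots,e_N)$ to a tuple
satisfying the first $l$ equations. For $l=0$ use the identity. Given the map for $l-1$, fix
$e_{l+1},\dots,e_N$, and let $h(e)$ be the value of $R_l$ on the completion of $(e,e_{l+1},\dots,e_N)$. This
function is total, $A$-computable and bounded. By Jockusch's theorem $\varphi_e(e)=h(e)$ for some $e$.
Search for such an $e$ and return the corresponding completion.
\qed
\end{proof}

For this $\mathbf e$, each treatment in $G_w=\{\alpha_i:i\in I_w\}$ has the uniform law on the letters of $w$.
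Put $f_v=\bar C_{v,|v|}$. Step (a) gives $\|g_{w,l}-\bar C_{w,l}\|_1\le\varepsilon$, and step (b) gives
$\|\bar C_{w,l}-f_{w|l}\|_1\le(N-l)\varepsilon$. The total error is at most $N\varepsilon$. Since $\varepsilon$ was
arbitrary, the model is $k$-online.

For part 2, let $p_n(z)$ be the probability that $Q_n$ outputs $z$. These numbers are uniformly
approximable from below. The conditions
\[\hat p_n(z)\ge p_n(z),\qquad\sum_z\hat p_n(z)\le1\]
therefore define a nonempty $\Pi^0_1$ class of arrays of binary expansions, and $A$ computes a member
$\hat p$. The model finds $n$ as $\mathsf U$ does and lays out consecutive blocks of lengths
$\hat p_n(1),\hat p_n(2),\dots$ in $[0,1]$. It reads a uniform $U$ from the random tape, and reports $z$ on
seeing that $U$ is interior to the initial part of block $z$ of length $p_n(z)$. This model is
equivalent to $\mathsf U$. If $Q_n$ halts almost surely then $\hat p_n=p_n$, so the outcome is almost surely
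determined by the law and $U$.

For part 3, an oracle for the halting problem computes the reals $p_n(z)$. Taking $\hat p=p$ above gives
a null-preserving model. For the converse we adapt the proof of the Rice--Shapiro theorem
\cite{Rogers}. Fix a null-preserving $A$-model equivalent to $\mathsf U$. For $z\in[3]$, let $E_z$ be the event
of outcome $z$ when running a program that outputs $z$ on heads and loops on tails. Each has measure
$1/2$, so two of them, say $E_1$ and $E_2$, meet in positive measure. Let $F_1,F_2$ be the events of outcomes
$1,2$ when running a fair choice between $1$ and $2$. These are disjoint, so without loss of generality
$\mu(E_1\setminus F_1)>0$. Approximating this set by a clopen $C$, we obtain a rational $c$ with
\[\mu(C\cap E_1)>c>\mu(C\cap F_1).\]
Now let $\beta_e$ run the program that outputs $1$ on heads, and on tails outputs $2$ if $\varphi_e(e)$ converges.
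By null-preservation, the event $Y_{\beta_e}=1$ equals $F_1$ up to a null set if $\varphi_e(e)$ converges, and
$E_1$ otherwise. Thus $\varphi_e(e)$ diverges exactly when $\mu(C\cap\{Y_{\beta_e}=1\})>c$. This condition is
enumerable relative to $A$, so $A$ computes the halting problem.
\qed
\end{proof}

\section{Conclusion and Future Work}
Once simulations may fail to halt, their interventional distributions can force counterfactual
dependence that no comparison of two distributions would suggest. This happens even between
treatments that themselves halt almost surely. Theorems \ref{upper} and \ref{lower} give the worst-case
size of the effect in three asymptotic regimes.

We have not determined the best guarantee for two treatments with the same law. Our bounds place
it between $1/4$ and $(\ln2)/2\approx0.347$. Its dependence on the number of halting outcomes is also
open, beyond the value $1$ for two outcomes and the bound $2/3$ for three. Lastly, the models of
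Theorem \ref{lower} enumerate runs of the original and may be much slower than it. It remains to be seen
how much agreement is possible when running time must be approximately preserved.

\end{document}
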